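# Number of Smooth Pieces of Nonsmooth Functions Allowing Convex Quadratic Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method extends to a nonsmooth function of $n$ variables that is approximated at each point by a maximum of at most $m$ strongly convex quadratics. Abbasov proved convergence of such a method when the set of quadratics is Hausdorff continuous and the remainder is uniform. We determine how far this class is from finite maxima of smooth functions. First, we prove that on every ball each function of the class is a maximum of $(6n+3)2^{m-1}$ functions of class $C^1$. For $m\ge2$, at least $(n+2)2^{m-3}$ can be necessary, if the quadratics are allowed to coincide at some points. Then we show that a semialgebraic function of the class is locally a finite maximum of strongly convex $C^2$ functions. Their number has no bound even for $m=n=2$, and without semialgebraicity such a representation may not exist even for $m=2$, $n=1$. Finally, we show that on a bounded level set the method converges superlinearly for the whole class, and that it can be sublinear if the remainder is not uniform.

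**Keywords** Nonsmooth analysis · Coexhausters · Minimax problems · Whitney extension · Lower bounds

**Mathematics Subject Classification** 49J52 · 90C47 · 26B05

## 1 Introduction

A second-order method sees a function through its local quadratic models. In the smooth case, the existence of good models is equivalent to smoothness. By the converse of Taylor's theorem [1], a function that has one quadratic model at each point, with continuous coefficients and a uniform remainder, is of class $C^2$.

For a maximum of finitely many smooth functions, the natural model is the maximum of their Taylor polynomials. Second-order methods for such problems were developed by Panin [2] and by Polak, Mayne and Higgins [3]; see [4] for extensions and rates. Second-order coexhausters, which go back to Demyanov and Rubinov [5], make it possible to speak of models without naming any smooth pieces. In these terms Abbasov [6] constructed a minimization method and proved that its limit points are stationary. He assumes that the model is a maximum of finitely many strongly convex quadratics, that the set of these quadratics is Hausdorff continuous, and that the remainder is uniform. The example in [6] is a maximum of two polynomials.

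The most direct way to strengthen this theorem would be to recover smooth pieces from the models and apply minimax theory. This calls for a converse of Taylor's theorem for maxima. Known characterizations of maxima of smooth functions [7,8] allow infinitely many pieces and cover all finite convex functions. Likewise, every finite convex function has a hypodifferential, that is, a max-affine model, but in general an infinite one [9]. These results do not relate the size of a finite model to the number of pieces, and we know of no published result that does.

We find when the recovery is possible and what it costs. Suppose that the models consist of at most $m\ge2$ quadratics in $n$ variables, and that these may merge at some points.

- Locally, $C^1$ pieces always exist. In the worst case their number is $n2^m$, up to absolute constant factors (Theorems 3.1 and 3.2).
- Locally, finitely many $C^2$ pieces exist if the function is semialgebraic (Theorem 4.1). Their number cannot be bounded in terms of $m$ and $n$ (Theorem 4.2).
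- For a general function, finitely many $C^2$ pieces need not exist (Theorem 4.3).

Thus the theorem of [6] cannot be reduced to the finite minimax theory for $C^2$ functions. Its conclusion can nevertheless be improved to superlinear convergence, by an adaptation of the argument of [3] (Theorem 5.1).

Our tools are Whitney's extension theory [10–12], Kurdyka's quasiconvex decomposition [13,14], the Lusternik–Schnirelmann theorem [15], and the rounding of partial sums by network flows, as in [16]. A different coloring problem for continuous finite-valued maps is studied in [17].

## 2 Preliminary Information

Let $\Omega\subset\mathbb R^n$ be open and convex, and let $f:\Omega\to\mathbb R$ be continuous. By a quadratic we mean a polynomial of degree at most two. We fix a norm on the space of quadratics and write $T_xh$ for the second-order Taylor polynomial of $h$ at $x$.

A *convex $m$-approximation* of $f$ is a Hausdorff continuous mapping $Q$ that assigns to each $x\in\Omega$ a nonempty set of at most $m$ quadratics with positive definite Hessians, such that the model

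$$F_x(y)=\max_{q\in Q(x)}q(y)$$

satisfies

$$f(x+\alpha\Delta)-F_x(x+\alpha\Delta)=o(\alpha^2)\quad\text{as }\alpha\downarrow0,\qquad\forall x\in\Omega,\ \forall\Delta\in\mathbb R^n. \tag{1}$$

The approximation is *uniform* if

$$f(y)-F_x(y)=o(\|y-x\|^2)\quad\text{as }\|y-x\|\to0, \tag{2}$$

uniformly for $x$ in compact subsets of $\Omega$.

The triples $[q(x)-f(x),\nabla q(x),\nabla^2q]$, $q\in Q(x)$, form the set $C(x)$ of [6], and (2) is the condition imposed near a limit point in [6, Theorem 4.1]. We allow the cardinality of $Q(x)$ to vary. This already happens for a maximum of smooth functions when two of them have the same Taylor polynomial at a point.

By (1), $F_x(x)=f(x)$. We call $q\in Q(x)$ *active* if $q(x)=f(x)$.

**Lemma 2.1** *If $f$ has a convex $m$-approximation, then $f$ is strongly convex on every compact convex set $D\subset\Omega$, and $\nabla q(x)\in\partial f(x)$ for every active $q\in Q(x)$.*

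*Proof* The union of the sets $Q(x)$, $x\in D$, is compact. Hence its members have Hessians $\succeq2\mu I$ for some $\mu>0$. Bounding $F_x$ below by an active quadratic, we get

$$f(x+\alpha\Delta)+f(x-\alpha\Delta)-2f(x)\ge2\mu\alpha^2\|\Delta\|^2+o(\alpha^2),\qquad x\in D.$$

Therefore, for any affine $\ell$, the function $f-\frac\mu2\|\cdot\|^2-\ell$ cannot attain its maximum over a segment in $D$ at an interior point of that segment. So $f-\frac\mu2\|\cdot\|^2$ is convex on $D$. Finally, (1) gives $f'(x;\Delta)\ge\langle\nabla q(x),\Delta\rangle$ for every active $q$. □

We call $h_1,\dots,h_N\in C^k(V)$ *$C^k$ pieces* of a continuous function $g$ on an open set $V$ if $g(y)\in\{h_1(y),\dots,h_N(y)\}$ for all $y\in V$. Our lower bounds concern pieces in this broad sense, so they apply in particular to maxima. The least number of pieces is unchanged by adding a $C^k$ function to $g$, by positive scaling, and by invertible affine changes of variables.

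Let $W\subset V$ be open. The finitely many relatively closed sets $\{y\in W:h_i(y)=g(y)\}$ cover $W$, so the union of their interiors is dense in $W$. By continuity, this has two consequences.

**(P1)** The pieces that coincide with $g$ on some nonempty open subset of $W$ are by themselves pieces of $g$ on $W$.

**(P2)** If $x\in V\cap\operatorname{cl}W$ and $g$ agrees on $W$ with a function $h$ that is $C^k$ near $x$, then some piece has the same derivatives at $x$ as $h$, up to order $k$.

We use Whitney's extension theorem [10] in the following form. Let $E\subset\mathbb R^n$ be compact, and let $P_x$, $x\in E$, be polynomials of degree at most $k$ such that

$$D^\beta(P_y-P_x)(y)=o(\|y-x\|^{k-|\beta|}),\qquad|\beta|\le k, \tag{3}$$

uniformly for $x,y\in E$. Then some $h\in C^k(\mathbb R^n)$ has Taylor polynomial $P_x$ of order $k$ at each $x\in E$. The next lemma places such an extension below $f$.

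**Lemma 2.2** *Let $f$ be continuous on a closed ball $B$, let $E\subset B$ be nonempty and compact, and put $d(y)=\operatorname{dist}(y,E)$. Suppose that $h\in C^k(\mathbb R^n)$, that $h=f$ on $E$, and that $h(y)-f(y)\le o(d(y)^k)$ uniformly for $y\in B$ as $d(y)\to0$. Then some $\tilde h\in C^k(\mathbb R^n)$ satisfies $\tilde h\le f$ on $B$ and has the same derivatives as $h$ on $E$, of orders $0,\dots,k$.*

*Proof* Take a Whitney partition of unity $\{\varphi_i\}$ on $\mathbb R^n\setminus E$ [12, Chap. VI]. Its supports have bounded overlap. On each support, $d$ is comparable with the diameter of that support and $|D^\beta\varphi_i|\le C_\beta d^{-|\beta|}$.

Let $M_i$ be the maximum of $(h-f)_+$ on $B\cap\operatorname{supp}\varphi_i$, or zero if this set is empty. Put $\rho=\sum_iM_i\varphi_i$ off $E$ and $\rho=0$ on $E$. Then $\rho\ge h-f$ on $B$, and $D^\beta\rho=o(d^{k-|\beta|})$ for $|\beta|\le k$. Hence $\rho$ is $C^k$ and its derivatives up to order $k$ vanish on $E$. Take $\tilde h=h-\rho$. □

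## 3 Number of Continuously Differentiable Pieces

In this section, we bound the number of $C^1$ pieces from above and then show that the bound has the right order.

The members of $Q(x)$ may split, merge, and be permuted along loops, so in general they cannot be indexed continuously. We replace indexes by *sheets*. A sheet is a compact subset of the graph of $Q$ that has at most one point over each $x$.

**Lemma 3.1** *Let $Q$ be a Hausdorff continuous mapping from a compact set $X\subset\mathbb R^n$ to nonempty subsets of a finite-dimensional normed space, with $|Q(x)|\le m$. Then the graph of $Q$ is a union of at most $(6n+3)2^{m-1}$ sheets.*

*Proof* Put

$$N_j=(6n+3)2^{m-j}-6n-2,\qquad N=N_1.$$

Then $N_m=1$ and $N_{j-1}=2(N_j+3n+1)$. The sets $X_k=\{x\in X:|Q(x)|\le k\}$ are compact. We prove the following by induction on $k$:

*There are sheets $S_1,\dots,S_N$ lying over $X_k$, possibly empty or repeated, such that every $(x,q)$ with $x\in X_k$ and $q\in Q(x)$ belongs to at least $N_{|Q(x)|}$ of them.*

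The case $k=m$ gives the lemma. We call the indexes $c=1,\dots,N$ colors. For $k=1$, let every $S_c$ be the whole graph over $X_1$.

Suppose that the sheets are constructed over $X_{k-1}$. Put $U=X_k\setminus X_{k-1}$ and $R=N_{k-1}/2=N_k+3n+1$. Then

$$N_j\ge2^{k-j}R\ge(k-j+1)R,\qquad j<k. \tag{4}$$

Locally on $U$, the mapping $Q$ consists of $k$ continuous branches with distinct values. We extend the sheets over $U$ in four steps.

*Step 1: allowed colors.* Suppose that $X_{k-1}\neq\emptyset$. For $x\in U$, define

$$\delta(x)=\inf\Big\{\|x-x'\|+\max_{q\in Q(x)}\|q-\pi(q)\|\Big\},$$

where the infimum is over all $x'\in X_{k-1}$ and all surjections $\pi:Q(x)\to Q(x')$. The function $\delta$ is positive, and it is continuous because the branches are. If $x\to\bar x\in X_{k-1}$, then the nearest-point map $Q(x)\to Q(\bar x)$ is eventually surjective, and so $\delta(x)\to0$.

Call a color $c$ *allowed* at $(x,q)$ if the distance from $(x,q)$ to $S_c$, in the sum norm, is less than $2\delta(x)$. This is an open condition. If $c$ is allowed at all points of a sequence that converges to a point over $X_{k-1}$, then the limit belongs to $S_c$. If $X_{k-1}=\emptyset$, we allow all colors everywhere.

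*Step 2: a fractional coloring.* Fix $x\in U$. We claim that the members of $Q(x)$ can be given pairwise disjoint sets of $R$ allowed colors each. If $X_{k-1}=\emptyset$, this follows from (4) with $j=1$.

Otherwise, choose $x'$ and $\pi$ for which the expression defining $\delta(x)$ is less than $2\delta(x)$, and let $j=|Q(x')|$. The points over $x'$ have disjoint sets of at least $N_j$ colors each. Every color of $(x',\pi(q))$ is allowed at $(x,q)$. Since $\pi$ is surjective, each point has at most $k-j+1$ preimages. The claim follows from (4).

Such an assignment remains allowed when continued along the branches near $x$. Averaging these local assignments with a partition of unity, we obtain continuous functions $w_c\ge0$ on the graph over $U$. Each $w_c$ is positive only where $c$ is allowed, and

$$\sum_{q\in Q(x)}w_c(x,q)\le1,\qquad\sum_{c=1}^Nw_c(x,q)=R.$$

*Step 3: rounding.* For a fixed $x\in U$ there are numbers $z_c(q)\in\{0,1\}$, vanishing whenever $w_c(x,q)=0$, such that

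$$\sum_{q}z_c(q)\le1,\qquad\Big|\sum_{c'\le c}\big(z_{c'}(q)-w_{c'}(x,q)\big)\Big|<1\qquad\text{for all }c,q. \tag{5}$$

Indeed, consider a network with a vertex $s$, vertices $c$, and vertices $(c,q)$, where $(N+1,q)$ stands for $s$. Send

- $\sum_qw_c(x,q)$ along the arc $s\to c$,
- $w_c(x,q)$ along the arc $c\to(c,q)$,
- $\sum_{c'\le c}w_{c'}(x,q)$ along the arc $(c,q)\to(c+1,q)$.

This is a circulation. By the integrality theorem for flows, its values can be rounded up or down so as to form an integer circulation. The rounded values on the arcs $c\to(c,q)$ are the required $z_c(q)$.

Keep $z$ constant along the branches. On a neighborhood of $x$ in $U$, conditions (5) remain valid and only allowed colors are used.

*Step 4: gluing.* The set $U$ has covering dimension at most $n$. Hence there is a locally finite partition of unity $\varphi_1,\varphi_2,\dots$ on $U$, subordinate to the neighborhoods of Step 3, with at most $n+1$ functions nonzero at any point. Let $z^i$ be the rounding associated with $\varphi_i$. Divide $[0,N]$ into the intervals

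$$J_i(x)=\Big[N\sum_{l<i}\varphi_l(x),\ N\sum_{l\le i}\varphi_l(x)\Big].$$

Let $S_c'$ consist of the points $(x,q)$ over $U$ such that, for some $i$,

$$[c-1,c]\subset J_i(x)\quad\text{and}\quad z_c^i(q)=1.$$

For given $x$ and $c$, at most one $i$ satisfies the inclusion. So $S_c'$ has at most one point over $x$. It is closed in the graph over $U$, being a locally finite union of closed sets. By Step 1, its limit points over $X_{k-1}$ lie in $S_c$. Thus $S_c\cup S_c'$ is a sheet.

Now fix $(x,q)$ over $U$. At most $n$ intervals $[c-1,c]$ lie in no $J_i(x)$, and these colors have total weight at most $n$ at $(x,q)$. The other colors form at most $n+1$ groups of consecutive integers, one for each $J_i(x)$. By (5), on each group the sum of $z^i_c(q)$ differs from the sum of $w_c(x,q)$ by less than $2$. Hence $(x,q)$ belongs to more than

$$R-n-2(n+1)=N_k-1$$

of the new sheets. This completes the induction. □

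**Theorem 3.1** *Let $f$ have a convex $m$-approximation on $\Omega\subset\mathbb R^n$, not necessarily uniform. Then on every closed ball $B\subset\Omega$ the function $f$ is a maximum of at most $(6n+3)2^{m-1}$ functions from $C^1(\mathbb R^n)$.*

*Proof* Cover the graph of $Q$ over $B$ by the sheets of Lemma 3.1. A sheet is the graph of a continuous map $x\mapsto q_x$ on a compact set. Let $E$ be the compact set of those $x$ for which $q_x$ is active. These sets $E$ cover $B$; discard the empty ones.

The map $v(x)=\nabla q_x(x)$ is uniformly continuous on $E$. By Lemma 2.1, for $x,y\in E$,

$$0\le f(y)-f(x)-\langle v(x),y-x\rangle\le\langle v(y)-v(x),y-x\rangle.$$

So (3) holds with $k=1$ for $P_x=f(x)+\langle v(x),\cdot-x\rangle$. Let $h$ be a Whitney extension. If $y\in B$ and $x$ is a nearest point of $E$, then

$$h(y)=P_x(y)+o(\|y-x\|)\le f(y)+o(\|y-x\|)$$

uniformly. Lemma 2.2 gives a $C^1$ function that equals $f$ on $E$ and does not exceed $f$ on $B$. The maximum of these functions over all sheets equals $f$ on $B$. □

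**Theorem 3.2** *For all $n\ge1$ and $m\ge2$ there is a function $f:\mathbb R^n\to\mathbb R$ with bounded level sets, with minimizer $0$, and with a uniform convex $m$-approximation whose remainder is $O(\|y-x\|^3)$, that requires at least*

$$2^{m-2}\Big\lfloor\frac{n+3}2\Big\rfloor\ge(n+2)2^{m-3}$$

*$C^1$ pieces on every neighborhood of $0$.*

*Proof* Call a continuous function $g:\mathbb R^n\to[0,\infty)$ an *$m$-block* if there is a Hausdorff continuous family $Q_g(x)$ of nonempty sets of at most $m$ quadratics, not necessarily convex, such that $Q_g(x)=\{0\}$ for $\|x\|\ge1$ and, for some $L$,

$$\Big|g(y)-\max_{q\in Q_g(x)}q(y)\Big|\le L\|y-x\|^3\qquad\forall x,y\in\mathbb R^n. \tag{6}$$

The Hessians of these quadratics are bounded. For large $M$, adding $M\|\cdot\|^2$ to each of them gives a uniform convex $m$-approximation of $f=M\|\cdot\|^2+g$. So it suffices to find an $m$-block that vanishes at $0$ and requires the stated number of pieces near $0$.

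*Step 1: a 2-block.* Let $l=\lfloor(n-1)/2\rfloor$. Since $n\ge2l+1$, the projective space $\mathbb{RP}^l$ embeds smoothly in the open unit ball. Denote its image by $\Sigma$, and let $[p]\in\Sigma$ be the point corresponding to $\pm p\in S^l$.

The tensor product of the normal bundle of $\Sigma$ with the tautological line bundle has rank $n-l>l$. It therefore has a smooth section without zeros. Equivalently, there is a smooth field $e(p)$, $p\in S^l$, of unit normals to $\Sigma$ at $[p]$ such that $e(-p)=-e(p)$.

Take a tubular neighborhood of $\Sigma$ inside the unit ball, with nearest-point projection $\Pi$. Let $\chi\ge0$ be smooth, compactly supported in this neighborhood, and equal to $1$ near $\Sigma$. The expression

$$h(y)=\chi(y)\langle e(p),y-\Pi(y)\rangle,\qquad[p]=\Pi(y),$$

extended by zero, is defined up to sign and has a smooth choice near every point. Put $g=|h|$ and $Q_g(x)=\{T_xh,-T_xh\}$. For small $\|y-x\|$, inequality (6) follows from Taylor's formula and compactness. For other $x,y$, it holds because its left side is at most $C(1+\|y-x\|^2)$. Thus $g$ is a 2-block.

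Let $h_1,\dots,h_N$ be $C^1$ pieces of $g$ on the open unit ball. Given $p$, choose the sign of $h$ near $[p]$ so that $\nabla h([p])=e(p)$. Then $g=h$ on $\{h>0\}$, and the closure of this set contains $[p]$. By (P2), the closed sets

$$Z_i=\{p\in S^l:\nabla h_i([p])=e(p)\}$$

cover $S^l$. None of them contains an antipodal pair. By the Lusternik–Schnirelmann theorem [15], in any cover of $S^l$ by $l+1$ closed sets, one set contains such a pair. Hence $N\ge l+2=\lfloor(n+3)/2\rfloor$.

*Step 2: accumulation.* Let an $m$-block $g$ require at least $\nu$ pieces on the open unit ball. Let $e_1$ be the first coordinate vector. For $j\ge1$, let $B_j$ be the open ball with center $c_j=2^{-j}e_1$ and radius $\rho_j=2^{-j-2}$. These balls have disjoint closures. Define

$$G(y)=\sum_{j\ge1}2^{-j}\rho_j^3\,g\Big(\frac{y-c_j}{\rho_j}\Big).$$

Rescale the quadratics in the same way. The $j$th term then satisfies (6) with constant $2^{-j}L$. Let $Q_G(x)$ be the set of quadratics of the $j$th term when $x\in B_j$, and $\{0\}$ when $x$ lies in none of the balls.

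At each $x$, at most one term has a nonzero model. Summing the errors gives (6) for $G$. For $x\in B_j$, the values, gradients and Hessians at $x$ of the members of $Q_G(x)$ are $O(2^{-j})$. So $Q_G$ is continuous at $0$ as well as elsewhere.

Thus $G$ is an $m$-block. It vanishes on $\{y^1\le0\}$ and requires at least $\nu$ pieces on each $B_j$. Together with Step 1, this proves the theorem for $m=2$.

*Step 3: doubling.* Let $\zeta\ge0$ be smooth, equal to $1$ for $\|y\|\le3/4$ and to $0$ for $\|y\|\ge1$. Put $b(y)=\zeta(y)y^1$ and

$$\hat g(y)=\max\{b(y)+G(y),\ -b(y)+G(-y)\},$$

$$Q_{\hat g}(x)=\{T_xb+q:q\in Q_G(x)\}\cup\{-T_xb+q(-\,\cdot):q\in Q_G(-x)\}.$$

At least one of $Q_G(x)$ and $Q_G(-x)$ equals $\{0\}$, so this union has at most $m+1$ members. Hausdorff continuity and an estimate of the form (6) are preserved. Hence $\hat g$ is an $(m+1)$-block, and $\hat g(0)=0$.

Consider finitely many $C^1$ pieces of $\hat g$ near $0$. On $B_j$ we have $\hat g(y)=y^1+G(y)$. By (P1), for each large $j$ at least $\nu$ pieces coincide with $\hat g$ on nonempty open subsets of $B_j$. By (6), at a point where $G$ is differentiable, its gradient equals that of any active quadratic. So each of these pieces has gradient $e_1+O(2^{-j})$ at some point of $B_j$.

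The same $\nu$ pieces occur for infinitely many $j$, and their gradients at $0$ therefore equal $e_1$. The balls $-B_j$ give $\nu$ pieces with gradient $-e_1$ at $0$. Thus $\hat g$ requires at least $2\nu$ pieces on every neighborhood of $0$.

Starting from Step 1 and applying Steps 2 and 3 a total of $m-2$ times proves the theorem. □

**Remark 3.1** The bounds of Theorems 3.1 and 3.2 differ by a factor of less than $24$, for all $n\ge1$ and $m\ge2$.

**Remark 3.2** Suppose that the quadratics can be listed as $q_{1,x},\dots,q_{N,x}$, each continuous in $x$. Locally this is always possible when $|Q(x)|$ is constant. Then there are $N$ sheets, and the proof of Theorem 3.1 gives $N$ pieces. Consequently, every continuously indexed approximation of the function in Theorem 3.2 has at least $(n+2)2^{m-3}$ indexes, although $m$ quadratics suffice under Hausdorff continuity.

## 4 Twice Continuously Differentiable Pieces

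Second-order minimax methods need $C^2$ pieces. We first show that for semialgebraic functions such pieces can be recovered. The approximation itself is not assumed to be semialgebraic.

**Theorem 4.1** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and semialgebraic, and let $\bar x\in\mathbb R^n$. The following conditions are equivalent:*

*(i) on some open ball around $\bar x$, the function $f$ has a uniform convex $m$-approximation for some $m$;*

*(ii) on some open ball around $\bar x$, the function $f$ is a maximum of finitely many $C^2$ functions with positive definite Hessians.*

*Proof* Taylor's formula shows that (ii) implies (i). Assume (i), and let $B$ be a smaller closed ball centered at $\bar x$. The function $f$ is $C^2$ on an open semialgebraic set $U$ that is dense in $B$.

We claim that

$$T_xf\in Q(x)\qquad\forall x\in U. \tag{7}$$

Only active quadratics contribute to $F_x$ near $x$. The first-order terms in (1) give

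$$\max_{q\text{ active}}\langle\nabla q(x)-\nabla f(x),\Delta\rangle=0\qquad\forall\Delta,$$

so all active quadratics have gradient $\nabla f(x)$ at $x$. The second-order terms then give

$$\max_{q\text{ active}}\langle(\nabla^2q-\nabla^2f(x))\Delta,\Delta\rangle=0\qquad\forall\Delta.$$

The product of these finitely many quadratic forms vanishes identically. Hence one of them does, which proves (7).

We now apply Kurdyka's theorem [13], keeping only the open strata. It gives finitely many open sets $U_i\subset U$ whose union is dense in $U$, and a constant $\Lambda$, such that any $x,y\in U_i$ are joined in $U_i$ by a curve of length at most $\Lambda\|x-y\|$. The compact sets $E_i=\operatorname{cl}U_i$ cover $B$.

Fix $x\in E_i$ and surround the members of $Q(x)$ by arbitrarily small disjoint open balls. For $y\in U_i$ near $x$, the polynomial $T_yf$ lies in one of these balls, by (7) and the continuity of $Q$. Any two points of $U_i$ sufficiently near $x$ are joined in $U_i$ by a curve that stays near $x$. Along this curve $T_yf$ is continuous, so it stays in the same ball.

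It follows that $T_yf$ has a limit $P_x\in Q(x)$ as $y\to x$ within $U_i$. The map $x\mapsto P_x$ is continuous on $E_i$, and $P_x(x)=f(x)$.

Let $\omega$ be a modulus of continuity of $x\mapsto\nabla^2P_x$ on $E_i$. As in [11], we integrate twice along the joining curves. For $x,y\in U_i$ and $r=\Lambda\|y-x\|$, this gives

$$\|\nabla f(y)-\nabla P_x(y)\|\le r\,\omega(r),\qquad|f(y)-P_x(y)|\le r^2\omega(r).$$

By continuity, (3) holds on $E_i$ with $k=2$. Let $h_i\in C^2(\mathbb R^n)$ be a Whitney extension. If $y\in B$ and $x$ is a nearest point of $E_i$, then $P_x\le F_x$ and (2) give

$$h_i(y)=P_x(y)+o(\|y-x\|^2)\le f(y)+o(\|y-x\|^2)$$

uniformly. By Lemma 2.2, we may assume that $h_i\le f$ on $B$.

The sets $E_i$ that contain $\bar x$ cover a neighborhood of $\bar x$, and there $f$ is the maximum of the corresponding $h_i$. Each of these satisfies $T_{\bar x}h_i\in Q(\bar x)$, so its Hessian is positive definite near $\bar x$. □

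**Remark 4.1** With [14] in place of [13], the same proof applies to functions definable in any o-minimal expansion of the real field.

The next two theorems show that Theorem 4.1 admits no bound on the number of pieces in terms of $m$ and $n$, and that it fails without semialgebraicity. In both, the two quadratics are continuously indexed and never coincide. The second quadratic follows one piece of $f$, sinks below the first quadratic, and then moves on to another piece.

**Theorem 4.2** *For every integer $K\ge1$ there is a semialgebraic function $f:\mathbb R^2\to\mathbb R$ with bounded level sets, with minimizer $0$, and with a uniform convex 2-approximation whose remainder is locally $O(\|y-x\|^3)$, that requires $K+1$ pieces of class $C^2$ on every neighborhood of $0$.*

*Proof* For $\lambda\in[1,K]$ and $\theta\in[0,1]$, put

$$p_{\lambda,\theta}(t,u)=\frac{\theta t^6}{1+100t^2}-(u-\lambda t^2)^2,\qquad g=\max\{0,p_{1,1},\dots,p_{K,1}\}.$$

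The function $p_{j,1}$ can be positive only where $|u-jt^2|<0.1t^2$. These regions are disjoint.

Choose continuous functions $\lambda:[-\infty,\infty]\to[1,K]$ and $\theta:[-\infty,\infty]\to[0,1]$ such that, for $j=1,\dots,K$,

$$\lambda(s)=j\ \text{ if }|s-j|\le0.4,\qquad\theta(s)=1\ \text{ if }|s-j|\le0.3,$$

and $\theta(s)=0$ if $|s-j|\ge0.4$ for all these $j$. For $x=(t,u)\ne0$, let $s(x)=u/t^2\in[-\infty,\infty]$, and let $s(0)=\infty$. Write

$$p^x=p_{\lambda(s(x)),\,\theta(s(x))}.$$

The quadratic $T_xp^x$ is continuous in $x$ away from $0$. It is also continuous at $0$, because $T_0p_{\lambda,\theta}=-u^2$ for all values of the parameters, and these range over a compact set.

For each $x$, either $p^x\le0$ or $p^x\le p_{j,1}$ for some $j$. Hence $\max\{0,p^x\}\le g$. Suppose that this inequality is strict at $y=(t',u')$. Then $g(y)=p_{j,1}(y)>0$ for some $j$ with $p^x\ne p_{j,1}$. The locally Lipschitz function $\psi(t,u)=|u-jt^2|-0.3t^2$ therefore satisfies

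$$\psi(x)\ge0,\qquad\psi(y)\le-0.2\,t'^2.$$

For $x,y$ in a bounded set, it follows that $t'^2\le C\|y-x\|$. Thus $g(y)\le t'^6\le C^3\|y-x\|^3$. Together with Taylor's formula, this gives

$$g(y)-\max\{0,T_xp^x(y)\}=O(\|y-x\|^3)$$

uniformly on bounded sets.

The Hessians of $p_{\lambda,\theta}$ at $x$ are $O(1+\|x\|^2)$, uniformly in the parameters. Put $b(x)=M(\|x\|^2+\|x\|^4)$ with $M$ large. Then $f=b+g$ has the uniform convex 2-approximation

$$Q(x)=\{T_xb,\ T_x(b+p^x)\}.$$

Its level sets are bounded and its minimizer is $0$.

It remains to count the pieces of $g$. Given finitely many $C^2$ pieces near $0$, choose a disk around $0$ on which each $\partial_u^2h_i$ varies by less than $1$. Take $t>0$ so small that the points $x_j=(t,jt^2)$, $j=0,\dots,K$, lie in this disk.

By (P2), some piece has $\partial_u^2h=0$ at $x_0$. For each $j\ge1$, some piece has $\partial_uh=0$ and $\partial_u^2h=-2$ at $x_j$. A piece of the second kind has $\partial_u^2h<-1$ throughout the disk. So it cannot serve $x_0$, and by Rolle's theorem it cannot serve two different points $x_j$. Hence there are at least $K+1$ pieces. □

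**Theorem 4.3** *There is a function $f:\mathbb R\to\mathbb R$ with bounded level sets and minimizer $0$ that has no finite family of $C^2$ pieces on any neighborhood of $0$, but has a uniform convex 2-approximation with*

$$0\le f(y)-F_x(y)\le e^{-1/|y-x|}\qquad\forall x\ne y. \tag{8}$$

*Proof* For $j\ge1$, put $t_j=2^{-j}$, $\rho_j=t_j/10$ and $\varepsilon_j=e^{-2/\rho_j}$. The intervals $I_j=[t_j-3\rho_j,t_j+3\rho_j]$ are disjoint, and $\sqrt{\varepsilon_j}\le\rho_j/2$. Define

$$g_j(y)=\big(\varepsilon_j-(y-t_j)^2\big)_+,\qquad g=\sum_jg_j,\qquad f(y)=2y^2+g(y).$$

Let $\tau(x)=x$ outside the intervals $I_j$, and $\tau(x)=t_j$ when $|x-t_j|\le2\rho_j$. Let $\varepsilon(x)=\varepsilon_j$ when $|x-t_j|\le\rho_j$, and $\varepsilon(x)=0$ when $|x-t_j|\ge2\rho_j$ for all $j$. Interpolate both functions linearly on the remaining intervals. They are continuous on $\mathbb R$. Put

$$Q(x)=\big\{2y^2,\ \ 2y^2+\varepsilon(x)-(y-\tau(x))^2\big\}.$$

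These quadratics in $y$ have second derivatives $4$ and $2$.

The function $F_x(y)-2y^2$ equals $g_j$ if $|x-t_j|\le\rho_j$. It lies between $0$ and $g_j$ if $\rho_j<|x-t_j|<2\rho_j$. For all other $x$ it vanishes. Hence $F_x\le f$.

If $F_x(y)<f(y)$, then $g_j(y)>0$ for some $j$ with $|x-t_j|>\rho_j$. In that case $|y-x|\ge\rho_j/2$, and

$$f(y)-F_x(y)\le\varepsilon_j\le e^{-1/|y-x|}.$$

This proves (8).

Suppose that $g$ has finitely many $C^2$ pieces near $0$. By (P2), one piece $h$ satisfies $h'(t_j)=0$ and $h''(t_j)=-2$ for infinitely many $j$. The second equality gives $h''(0)=-2$. The first, with Rolle's theorem, gives $h''(0)=0$. This is a contradiction. □

## 5 Minimization Method

Let $f$ have a convex $m$-approximation on $\mathbb R^n$, and let $z(x)$ be the unique minimizer of $F_x$. The method of [6] stops if $z(x_k)=x_k$. Otherwise, $x_{k+1}$ minimizes $f$ on the line through $x_k$ and $z(x_k)$.

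By Sections 3 and 4, an analysis valid for the whole class can assume neither $C^2$ pieces nor a continuous indexing of the given quadratics. The comparison of model values used in [3,4] needs neither, and we adapt it here.

**Theorem 5.1** *Let $f$ have a convex $m$-approximation on $\mathbb R^n$, and let the set $\{x:f(x)\le f(x_0)\}$ be bounded. Then the method either stops at the unique minimizer $x_*$ of $f$ or converges to it. In the second case, if the approximation is uniform near $x_*$, then*

$$\|x_{k+1}-x_*\|=o(\|x_k-x_*\|).$$

*Proof* The function $F_x(y)$ is jointly continuous. It is strongly convex in $y$, uniformly for $x$ in bounded sets. Hence $z$ is continuous. By (1), $f$ and $F_x$ have the same directional derivatives at $x$. So, by Lemma 2.1, $z(x)=x$ holds exactly at the unique minimizer $x_*$.

Let $\bar x$ be a limit point of an infinite sequence of iterates. Then $f(x_k)\ge f(\bar x)$ for all $k$. If $z(\bar x)\ne\bar x$, the convexity of $F_{\bar x}$ and (1) give an $\alpha>0$ such that

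$$f\big(\bar x+\alpha(z(\bar x)-\bar x)\big)<f(\bar x).$$

By continuity and the exact line search, $f(x_{k+1})<f(\bar x)$ whenever $x_k$ is close enough to $\bar x$. This is impossible, so $x_k\to x_*$.

Now assume uniformity, and put $r_k=\|x_k-x_*\|$ and $z_k=z(x_k)$. Then $z_k\to x_*$. Let $\mu$ be a modulus of strong convexity of $f$ near $x_*$. From $F_{x_k}(z_k)\le F_{x_k}(x_*)$ and (2), we obtain

$$\frac\mu2\|z_k-x_*\|^2\le f(z_k)-f(x_*)\le o(r_k^2)+o(\|z_k-x_k\|^2).$$

Since $\|z_k-x_k\|^2\le2r_k^2+2\|z_k-x_*\|^2$, it follows that $\|z_k-x_*\|=o(r_k)$. Therefore

$$\frac\mu2r_{k+1}^2\le f(x_{k+1})-f(x_*)\le f(z_k)-f(x_*)=o(r_k^2).\qquad\square$$

Thus uniformity is not needed for convergence. The following example shows that it cannot be dropped from the statement about the rate.

**Example 5.1** Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$. Write $r=\|x\|$, let $J$ be the rotation through a right angle, and put

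$$d(x)=-\frac{r\,(rx+Jx)}{2(1+r^2)},\qquad a(x)=2\langle x+d(x),d(x)\rangle=-\frac{r^4}{2(1+r^2)}.$$

Let $Q(x)$ consist of $f$ and the quadratic

$$q_x(x+\Delta)=f(x)+a(x)-\langle x+2d(x),\Delta\rangle+\tfrac12\|\Delta\|^2.$$

We have $q_0=f$, and $a(x)<0$ for $x\ne0$. So $F_x=f$ near $x$ for every $x$, and $Q$ is a convex 2-approximation.

At the point $x+d(x)$, the two quadratics have equal values and opposite gradients. Hence $z(x)=x+d(x)$. The exact line search gives $r_{k+1}^2=r_k^2/(1+r_k^2)$. For every $x_0\ne0$, we get

$$\|x_k\|=\big(\|x_0\|^{-2}+k\big)^{-1/2},$$

so the convergence is sublinear.

## 6 Conclusions

Among semialgebraic functions, the approximation hypotheses of [6] describe locally exactly the finite maxima of $C^2$ functions with positive definite Hessians. The gain from coexhausters there lies in the size of the auxiliary problem, since two quadratics can replace arbitrarily many pieces. For general functions the class is strictly larger, and on a bounded level set the method still converges superlinearly.

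Under Hausdorff continuity, with $m\ge2$ quadratics that may merge, the worst-case number of $C^1$ pieces lies between $(n+2)2^{m-3}$ and $(6n+3)2^{m-1}$. We have not determined its exact value.
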